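# How Fast Can a Stubborn Agent Convert a Network Under Monotone Rules?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study networks in which agents take binary actions, observe only a trust-weighted average of their neighbors' actions, and one agent is stubborn. In the Random Actions model, the stubborn agent needs time at least linear in the number of agents to convert a regular undirected network, and it fails on $\mathbb Z^d$ for $d\ge3$. We ask what is possible under an arbitrary monotone, time-invariant rule, common to all agents, with unlimited memory and private randomness. The rule must work for either action of the stubborn agent. If every agent trusts $\Delta$ agents equally and the largest distance to the stubborn agent is $D$, we show that the optimal herding time lies between two fixed powers of $D+\Delta$, whatever the number of agents. On the complete network with $K$ agents it is $\sqrt K$ up to a logarithmic factor. A single rule, with unbounded memory, gives convergence in probability on every connected graph of bounded degree with equal trust, finite or infinite. On an infinite vertex-transitive graph, no monotone rule gives almost sure convergence of the actions for both stubborn actions.

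## I. Introduction

In the DeGroot model [1], agents repeatedly average their neighbors' opinions. Leshem and Scaglione [2] introduced a variant, the Random Actions (RA) model, in which opinions are hidden. Agent $i$ displays an action $A_i[n]\sim\mathrm{Bernoulli}(X_i[n])$, and
$$\boldsymbol X[n+1]=(1-\alpha)\boldsymbol X[n]+\alpha\boldsymbol T\boldsymbol A[n],\tag{1}$$
where $\boldsymbol T$ is the trust matrix. Abrahamsson, Danev and Larsson [3] proved that one stubborn agent converts a finite, strongly connected network under (1), even if only one other agent trusts it. They obtained convergence in probability, and later almost sure convergence [4].

In large networks this influence is weak. Mobilia [5] found that a single zealot produces unanimity in the voter model on $\mathbb Z^d$ only for $d\le2$. The same holds for (1), and on a finite regular graph the conversion takes at least linear time. Both facts come from linearity, through a random walk. They leave open whether a large network is also protected when we assume only that agents respond positively to what they see.

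A related question is studied in distributed computing as self-stabilizing bit dissemination [6], mainly on the complete network. A common clock makes it easy, since the agents can spread 0 and 1 in alternate phases [6]. Without one, polylogarithmic time is achieved by following trends [7] or by following the minority [8]. Neither rule is monotone. Memoryless rules need linear time under sequential updates [9], and time $K^{1-o(1)}$ under parallel updates with a bounded number of samples [10]. These lower bounds do not apply to agents with memory, such as those in (1).

Another line of work lets agents see the individual real-valued opinions of their neighbors. They can then respond to the most extreme ones, as in tug-of-war [11], and reach consensus in a number of rounds governed by the diameter [12]. In the RA model this information is not available.

## II. Contributions

We keep the observations of the RA model and replace (1) by an arbitrary monotone rule.

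Proposition 1 shows that neither size nor dimension protects a network. We construct monotone rules whose herding time depends only on distances and trust weights. One of them works on all connected graphs of bounded degree at once. A variant solves self-stabilizing bit dissemination on general directed networks, using one anonymous sampled action per step.

Proposition 2 shows that widely spread trust does protect a network, under every monotone rule. Together, the two propositions determine the optimal herding time, up to a polynomial, on every network in which all agents trust the same number of agents equally (Corollary 1). Proposition 3 identifies the exponent $1/2$ on the complete network, a quadratic improvement on the RA model. Proposition 4 shows that the passage from convergence in probability to almost sure convergence, made for finite networks in [3], [4], is impossible on infinite transitive graphs.

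The rules in Proposition 1 show what monotonicity permits, and are not proposed as models of behavior. The exponent that our proof gives is in the thousands, and we do not determine the best one.

Several ingredients are borrowed. The use of extreme opinions is suggested by [11], [12]. Passing on a maximum minus a decrement is a known way to detect a source [13]. Separating unsynchronized users by sets with distinct differences is the principle of optical orthogonal codes [14]. The lower bound starts, as in [10], from the mean response to a constant input. The rule in Proposition 3 is related to the partisan voter model [15], with preferences that vary in time.

## III. Models and Definitions

### A. Networks

A *network* is a finite or countable set of agents together with a stochastic matrix $\boldsymbol T=(t_{ij})$ that has finitely many non-zero entries in each row. If $t_{ij}>0$, then $j$ is a *neighbor* of $i$, and there is a *link* from $i$ to $j$. A locally finite graph is regarded as a network in which each agent trusts its neighbors equally. The *complete network* has $K$ agents and $t_{ij}=1/K$.

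Agent 1 is stubborn and plays $A_1[n]=s\in\{0,1\}$ for all $n\ge0$. The other agents are *ordinary*. At time $n\ge0$, agent $i$ observes
$$Z_i[n]=\sum_jt_{ij}A_j[n].$$
The values $Z_i[n]\in[0,1]$ for $n<0$ are given, and we call them the *past*.

For $0<w\le1$, let $r_w(i)$ be the length of a shortest path from $i$ to agent 1 that uses only links of weight at least $w$.

### B. Monotone Rules

A *rule* consists of a probability space $\Omega$, an invertible measure-preserving map $\phi$ of $\Omega$, and a measurable function $F:[0,1]^{\mathbb N}\times\Omega\to\{0,1\}$. The agents draw independent points $\omega_i\in\Omega$, and each ordinary agent plays
$$A_i[n]=F\big((Z_i[n-1],Z_i[n-2],\dots),\,\phi^n\omega_i\big),\qquad n\ge0.$$
Thus $\omega_i$ may contain coin flips, personal traits and private clocks, but there is no common clock or shared randomness.

The rule is *monotone* if $F$ is non-decreasing in every observation and respects unanimity, that is, $F(\mathbf 0,\omega)=0$ and $F(\mathbf 1,\omega)=1$. Examples are the synchronous voter model, threshold rules, and the majority of sampled neighbors. An agent can simulate the action of a neighbor drawn from its row of $\boldsymbol T$ by comparing $Z_i[n]$ with a uniform variable. Rules based on such *sampled actions* are therefore included.

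The *herding time* $\tau$ of a rule on a network is the least $n_0$ such that
$$\mathbb P(A_i[n]\ne s)\le1/4$$
for all $n\ge n_0$, all agents, all pasts and both values of $s$. We write $\tau^*$ for its infimum over all monotone rules, which may be tailored to the network. A rule need not treat 0 and 1 symmetrically, but it must work for both values of $s$. For $s=1$ alone, it would suffice to play 1 after seeing any 1.

### C. The RA Model

The RA model is the monotone rule that plays 1 with probability $\alpha\sum_{\ell\ge1}(1-\alpha)^{\ell-1}Z_i[n-\ell]$. Let $s=1$ and let the past be 0. Taking expectations in (1) shows that $\mathbb P(A_i[n]=1)$ is the probability that the chain $(1-\alpha)\boldsymbol I+\alpha\boldsymbol T$, started at $i$, visits agent 1 by time $n$.

If $\boldsymbol T$ is doubly stochastic on $K$ agents, these probabilities have average at most $(n+1)/K$, so $\tau\ge3K/4-1$. On an infinite connected graph they all tend to 1 only if the graph is recurrent.

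## IV. Results

### A. Fast Herding on General Networks

We begin with the upper bounds. They hold for both values of $s$ and for every past.

**Proposition 1.** *There is an absolute constant $C$ with the following properties.*

*(a) There is a single monotone rule for which the following holds on every network. Suppose that $r=r_w$ is finite everywhere, and that for some $R\ge1$ we have $r(l)\le r(j)+R$ for every neighbor $l$ of every ordinary agent $j$. Then for every ordinary agent $i$ and $0<\varepsilon<1$,*
$$\mathbb P(A_i[n]\ne s)\le\varepsilon\quad\text{for all }n\ge\Big(\frac{r(i)+R}{w\varepsilon}\Big)^{C}.$$

*(b) For every integer $L\ge2$ there is a monotone rule, using finitely many past observations, such that on every network with $r_{1/L}\le L$ everywhere, all agents play $s$ at all times $n\ge L^C$.*

*(c) For all integers $L,K\ge2$ and $0<\varepsilon\le1/2$ there is a monotone rule, using one sampled action per step, with the following property. On every network of $K$ agents with $r_{1/L}\le L$ everywhere, with probability at least $1-\varepsilon$ all agents play $s$ at all times $n\ge L^C\log(K/\varepsilon)$.*

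Part (a) applies to all the finite networks considered in [3]. It also applies, with $R=1$, to every connected graph of bounded degree, including $\mathbb Z^d$ and regular trees. By (b), graphs of bounded degree and diameter $O(\log K)$ can be converted in time polylogarithmic in $K$.

In the construction, each agent holds a hidden *level* in $[0,1]$. Its actions carry a faint signature of that level, which can be detected in an average by a monotone test. The agent compares its neighbors on a sequence of scales. It follows the highest level at odd scales and the lowest at even scales, with priority to coarser scales. A stubborn 1 then spreads through the odd scales, and a stubborn 0 through the even ones.

*Scales.* Fix an integer $N_1\ge32$, and put $N_{k+1}=N_k^6$ and $\delta_k=1/N_k$. By Bertrand's postulate, choose primes
$$2N_k^{24}<p_k<4N_k^{24}<q_k<8N_k^{24}.$$
They are all distinct, and $W_k=\prod_{j\le k}p_jq_j$ is at most $N_k^{60}$.

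Choose $S_k\subset\mathbb Z_{p_k}$ with $N_k^8$ elements such that
$$|S_k\cap(S_k+h)|\le1\quad\text{for all }h\ne0.\tag{2}$$
This can be done greedily. A set $S$ with this property can be extended by any $z$ with $z\notin S+S-S$ and $2z\notin S+S$, and these conditions exclude at most $|S|^3+|S|^2<p_k$ points.

The *labels* of scale $k$ are the multiples of $\delta_k^5$ in $[0,1)$ if $k$ is odd, and in $(0,1]$ if $k$ is even. Partition $S_k$ into sets $S_{k,y}$ of size $N_k^3$, one for each label $y$. With $\langle v\rangle=\min(1,\max(0,v))$, define
$$\beta_{k,y}(x)=\begin{cases}\delta_k\big\langle(x-y)/\delta_k^5\big\rangle,&k\text{ odd},\\[2pt]-\delta_k\big\langle(y-x)/\delta_k^5\big\rangle,&k\text{ even}.\end{cases}$$
Let $B_k(x,c)=\beta_{k,y}(x)$ if $c\in S_{k,y}$, and $B_k(x,c)=0$ if $c\notin S_k$.

*Actions.* An agent's private clock is a uniform point $\omega=(c_k,d_k)_{k\ge1}$ of $\prod_k(\mathbb Z_{p_k}\times\mathbb Z_{q_k})$, and $\phi$ adds 1 to every coordinate. With $0\le d_k<q_k$, the number
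$$\theta(\omega)=\sum_k\frac{d_k}{q_1\cdots q_k}$$
is uniform on $[0,1]$. We discard the invariant null set on which $\theta(\phi^n\omega)=1$ for some integer $n$. At level $x$, an agent with current clock $\omega$ plays
$$G(x,\omega)=\mathbb 1\Big\{\theta(\omega)<x+\sum_kB_k(x,c_k)\Big\}.\tag{3}$$
This is non-decreasing in $x$, with $G(0,\omega)=0$ and $G(1,\omega)=1$. We may therefore regard the stubborn agent as having constant level $s$. Put
$$g_k(x,v)=\mathbb E\Big\langle x+v+\sum_{j<k}B_j(x,c_j)\Big\rangle,$$
which is non-decreasing in both arguments.

*Levels.* Let $z=(z_1,z_2,\dots)$ be the observations, most recent first. For a label $y$ and $h\in\mathbb Z_{p_k}$, let $\bar z_k(y,h)$ be the average of $z_\ell$ over those $1\le\ell\le W_k$ with $h-\ell\in S_{k,y}$.

- For odd $k$, *accept* $y$ if $\bar z_k(y,h)\ge g_k(y,0)+\delta_k^2/4$ for some $h$. Let $U_k$ be the maximum of 0 and the numbers $y-\delta_k^5$ with $y$ accepted.
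- For even $k$, *accept* $y$ if $\bar z_k(y,h)\le g_k(y,0)-\delta_k^2/4$ for some $h$. Let $U_k$ be the minimum of 1 and the numbers $y+\delta_k^5$ with $y$ accepted.

In both cases $U_k$ is non-decreasing in $z$. The level and the rule are
$$X(z)=\sup_{k\text{ odd}}\min\{U_k,\,U_2,U_4,\dots,U_{k-1}\},\qquad F(z,\omega)=G(X(z),\omega).\tag{4}$$
From now on $X_i[n]$ denotes the level of agent $i$ at time $n$.

We need two lemmas. Their proofs, and those of the later lemmas, are in the appendix.

**Lemma 1.** *Write $\delta=\delta_k$, and let $x\in[0,1]$.*

*(i) The functions $g_k(\cdot,0)$ and $\mathbb EG(\cdot,\omega)$ are 2-Lipschitz.*

*(ii) If $x\le1-\delta$, then $g_k(x,\delta)\ge g_k(x,0)+\delta/2$. If $x\ge\delta$, then $g_k(x,-\delta)\le g_k(x,0)-\delta/2$.*

*(iii) For any $\omega$, let $z_\ell=G(x,\phi^{-\ell}\omega)$. Then $\bar z_k(y,h)$ is within $2\delta^3$ of $g_k(x,\beta_{k,y}(x))$ if $h=c_k$, and within $2\delta^3$ of $g_k(x,0)$ otherwise.*

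**Lemma 2.** *Write $\delta=\delta_k$. Let $i$ be ordinary, $t_{ij}\ge\delta$ and $n\ge W_k$. The following statements hold for all values of the clocks, with hypotheses that refer to all the times $n-W_k,\dots,n-1$.*

*(i) Let $k$ be odd and $b\le1-\delta$. If $j$ has level at least $b$ and all neighbors of $i$ have level at least $b-\delta^3$, then $X_i[n]\ge b-3\delta^5$.*

*(ii) Let $k$ be even and $b\ge\delta$. If $j$ has level at most $b$ and all neighbors of $i$ have level at most $b+\delta^3$, then $X_i[n]\le b+3\delta^5$.*

*Proof of Proposition 1.* (a) Take $N_1=32$. The sequence $\mathbf 1$ is what an agent sees if its only neighbor has level 1. Lemma 2 therefore gives $X(\mathbf 1)\ge1-\delta_k-3\delta_k^5$ for all odd $k$, so $X(\mathbf 1)=1$. Likewise $X(\mathbf 0)=0$. Hence (4) is a monotone rule.

Let $s=1$ and $\Lambda=4(r(i)+R)/(w\varepsilon)$. Let $k$ be the least odd index with $N_k\ge\Lambda$, so that $N_k\le\Lambda^{36}$. Write $\delta=\delta_k$ and
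$$v_m(r)=\min(m\delta^5,1-\delta)-4\delta^5r.$$
We claim that
$$X_j[n]\ge v_m(r(j))\quad\text{for all }j\text{ and all }n\ge mW_k.\tag{5}$$
This is clear for $m=0$, and it always holds for the stubborn agent. Assume it for $m$. Let $j$ be ordinary, and put $b=v_m(r(j)-1)\le1-\delta$. From time $mW_k$ on, $j$ has a fixed neighbor of weight at least $w\ge\delta$ whose level is at least $b$. All its neighbors have level at least
$$b-4\delta^5(R+1)\ge b-\delta^3.$$
For $n\ge(m+1)W_k$, Lemma 2(i) gives
$$X_j[n]\ge b-3\delta^5=v_m(r(j))+\delta^5\ge v_{m+1}(r(j)),$$
which proves (5).

Taking $m=N_k^5$, we obtain $X_i[n]\ge1-2\delta$ for $n\ge N_k^{65}$, whatever the clocks. By Lemma 1(i),
$$\mathbb P(A_i[n]=0)\le\mathbb P\big(G(1-2\delta,\phi^n\omega_i)=0\big)\le4\delta\le\varepsilon.$$
For $s=0$, take the least even $k$ with $N_k\ge\Lambda$. The same induction, with Lemma 2(ii), gives $X_j[n]\le1-v_m(r(j))$.

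(b) Take $N_1=\max(32,L)$. Each agent computes $\max\{U_1,\min(U_2,U_3)\}$. It rounds this value to 0 if it is at most $\delta_1^4$, and to 1 if it is at least $1-\delta_2^4$. The result is its level, which it plays through (3).

For $k\le3$, Lemma 2 holds for the value before rounding, since its proof only uses $U_1,\dots,U_k$. As $2\delta_3\le\delta_2^4$ and $2\delta_2\le\delta_1^4$, it follows that $W_3$ consecutive observations equal to $s$ produce level $s$. So the rule is monotone.

Let $s=1$, $k\in\{1,3\}$ and $\delta=\delta_k$. Suppose that all levels are at least $v$ from time $n_0$ on, where
$$v\le1-2\delta,\qquad v+\delta^3/2>\delta_1^4.$$
By Lemma 2(i) and induction on $r\le L$, an agent with $r_{1/L}=r$ has level at least $v+\delta^3-3r\delta^5$ from time $n_0+rW_k$ on. These bounds are at least $v+\delta^3/2$, so rounding preserves them. Thus the common lower bound rises by $\delta^3/2$ in $LW_k$ steps. Call this a *sweep*.

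One sweep at scale 1, starting from $v=0$, gives the bound $\delta_1^3/2>\delta_1^4$. At most $2N_3^3$ sweeps at scale 3 then raise it above $1-2\delta_3$. Because of the rounding, all levels are then 1.

For $s=0$, use downward sweeps at scale 2, starting from the upper bound 1. The bounds they produce are at most $1-\delta_2^3/2<1-\delta_2^4$, so rounding preserves them. After at most $2N_2^3$ sweeps all levels are below $2\delta_2$, and hence equal to 0. In both cases the total time is at most $N_3^{65}\le L^C$.

(c) Use the rule of (b), with sampled actions in place of $Z_i$ and with windows of length $HW_k$ in place of $W_k$. The integer $H$ is chosen below. Lemma 1(iii) holds on each block of $W_k$ lags, and hence on the longer window.

The proof of Lemma 2 compares each statistic with the one obtained when the neighbors have specified constant levels. This comparison remains valid sample by sample. In the sweeps, the specified levels are deterministic. Given the clocks, each sampled comparison statistic at scale $k$ is thus an average of at least $HN_k^6$ independent binary variables, and its mean is the exact comparison statistic. By Hoeffding's inequality, it deviates from this mean by $\delta_k^3$ or more with probability at most $2e^{-2H}$. Every comparison in the proof of Lemma 2 has a margin of at least this size.

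Up to time $H(N_3^{65}+W_3)$, the sweeps use at most $KHL^{C'}$ comparisons, where $C'$ is absolute. A choice $H=O(\log(KL/\varepsilon))$ makes them all valid with probability at least $1-\varepsilon$. On this event all agents play $s$ throughout a window of length $HW_3$, and therefore forever. ∎

Parts (b) and (c) hold for all initial clocks as well as all pasts, so these rules are self-stabilizing.

### B. A Lower Bound for All Monotone Rules

The next proposition compares two experiments. Let $Z^1$ denote the observations when $s=1$ and the past is 0. Let $Z^0$ denote them when $s=0$ and the past is 1. Put
$$\sigma=\sup_{i\ne1}\Big(\sum_jt_{ij}^2\Big)^{1/2}.$$

**Proposition 2.** *Fix an ordinary agent $i$ and $n\ge0$. Let $M$ be the number of distinct rows of $\boldsymbol T$ among the ordinary agents within $n$ links of $i$. For every monotone rule,*
$$\mathbb EZ_i^1[n]-\mathbb EZ_i^0[n]\le8(n+1)\,\sigma\sqrt{\log4M}.\tag{6}$$

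The proof uses a standard estimate for empirical processes.

**Lemma 3.** *Let $f_l:[0,1]\to\{0,1\}$ be independent random non-decreasing functions. Let $\mathcal T$ be a set of at most $M$ finitely supported non-negative vectors of Euclidean norm at most $\sigma$. Then*
$$\mathbb E\max_{t\in\mathcal T}\sup_u\Big|\sum_lt_l\big(f_l(u)-\mathbb Ef_l(u)\big)\Big|\le\sigma\sqrt{8\log4M}.$$

*Proof of Proposition 2.* Run both experiments with the same $\omega_l$. Let $f(u)=\mathbb EF(u\mathbf 1,\omega)$ be the mean response to a constant input. It is non-decreasing. Define
$$e_m=\sigma+\max_j\sup_u\Big|\sum_{l\ne1}t_{jl}\big(F(u\mathbf 1,\phi^m\omega_l)-f(u)\big)\Big|,$$
where $j$ ranges over the ordinary agents within $n$ links of $i$. By Lemma 3, $\mathbb Ee_m\le4\sigma\sqrt{\log4M}$.

Define a rising and a falling barrier by $b_0=0$, $a_0=1$ and
$$b_{m+1}=\max\{b_m,\langle f(b_m)+e_m\rangle\},\qquad a_{m+1}=\min\{a_m,\langle f(a_m)-e_m\rangle\}.$$
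We claim that, for $0\le m\le n$ and every ordinary $j$ within $n-m$ links of $i$,
$$Z_j^1[m]\le b_{m+1},\qquad Z_j^0[m]\ge a_{m+1}.\tag{7}$$
Consider the first experiment. By induction, every ordinary neighbor $l$ of $j$ has observed only values at most $b_m$ before time $m$. By monotonicity, $A_l[m]\le F(b_m\mathbf 1,\phi^m\omega_l)$. Since $t_{j1}\le\sigma$, summing gives $Z_j^1[m]\le f(b_m)+e_m$. In the second experiment the same reasoning gives $Z_j^0[m]\ge f(a_m)-e_m$. This proves (7).

We now bound the amount by which the barriers can pass each other. Let $a_{n+1}<y<b_{n+1}$. If $f(y)\le y$, choose $m\le n$ with $b_m\le y<b_{m+1}$. Then
$$b_{m+1}\le f(b_m)+e_m\le y+e_m,$$
so $y\in[b_{m+1}-e_m,b_{m+1}]$. If $f(y)>y$, choose $m\le n$ with $a_{m+1}<y\le a_m$. Then
$$a_{m+1}\ge f(a_m)-e_m\ge y-e_m,$$
so $y\in[a_{m+1},a_{m+1}+e_m]$.

These intervals cover $(a_{n+1},b_{n+1})$, and hence
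$$Z_i^1[n]-Z_i^0[n]\le b_{n+1}-a_{n+1}\le2\sum_{m=0}^ne_m.$$
Taking expectations gives (6). ∎

The same barrier explains a feature of the RA model. Suppose that $f(u)=u-\gamma$ for some $u$ and $\gamma>0$, and consider the complete network with $K>2/\gamma$. By Hoeffding's inequality, the probability that $Z^1$ exceeds $u$ by time $n$ is at most $(n+1)e^{-K\gamma^2/2}$. If $f(u)>u$, then $Z^0$ is blocked in the same way. A fixed monotone rule that reaches unanimity in subexponential time for both values of $s$ must therefore satisfy $f(u)=u$ for all $u$, as the RA model does.

Combining the two propositions gives our main conclusion.

**Corollary 1.** *Suppose that every ordinary agent trusts exactly $\Delta\ge2$ agents equally, and that $D=\sup_ir_{1/\Delta}(i)$ is finite. Then*
$$\max\Big\{D,\ \Big(\frac{\Delta}{768\log\Delta}\Big)^{1/3}-1\Big\}\le\tau^*\le(D+\Delta)^C.$$

*Proof.* The upper bound is Proposition 1(b). If the past is $1-s$, unanimity and induction show that an agent at distance $r$ from agent 1 plays $1-s$ at all times $n<r$. Hence $\tau\ge D$ for every monotone rule.

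If $\tau$ is finite, the left side of (6) is at least $1/2$ at $n=\tau$. Here $\sigma=\Delta^{-1/2}$ and $M\le\Delta^{n+1}$, so $\log4M\le3(n+1)\log\Delta$. This gives $(\tau+1)^3\ge\Delta/(768\log\Delta)$. ∎

### C. The Complete Network

On the complete network, Proposition 2 is sharp up to a logarithm. The reason is that independent, slowly varying preferences leave a collective preference of order $K^{-1/2}$, which acts as a weak common clock.

**Proposition 3.** *There is an absolute constant $C$ such that, on the complete network with $K$ sufficiently large,*
$$\sqrt K/19-1\le\tau^*\le C\sqrt K\log K.$$
*The upper bound is attained by a rule that uses only a private clock, a private coin, and two sampled actions from the previous step.*

**Lemma 4.** *Let $0<\gamma\le1$, and let $\xi_2,\dots,\xi_K\in[-1,1]$ satisfy $K^{-1}\sum_i\xi_i\ge\gamma$. For $u\in[0,1]$, let $u'=(1+\sum_{i\ge2}A_i)/K$, where the $A_i$ are independent Bernoulli variables with means $u+\xi_iu(1-u)$. Put $\kappa=8/(K\gamma)$ and $V(u)=(1-u)/(u+\kappa)$. Then*
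$$\mathbb EV(u')\le(1-\gamma/16)V(u).$$

*Proof of Proposition 3.* The lower bound follows from (6) at $n=\tau$, with $M=1$ and $\sigma=K^{-1/2}$.

For the upper bound, give each agent a uniform phase $\psi_i\in[0,2\pi)$, and put
$$\xi_i[n]=\cos\Big(\psi_i+\frac{2\pi n}{3m}\Big),$$
where $m$ is chosen below. At time $n$ the agent samples two actions independently. It plays the larger with probability $(1+\xi_i[n])/2$, and the smaller otherwise. This rule is monotone. If the previous fraction of ones was $u$, the agent plays 1 with probability $u+\xi_i[n]u(1-u)$.

The average $K^{-1}\sum_{i\ge2}\xi_i[n]$ is a sinusoid in $n$ of period $3m$. Its amplitude is the norm of $K^{-1}\sum_{i\ge2}(\cos\psi_i,\sin\psi_i)$. By the central limit theorem in the plane, there is an absolute $c\in(0,1)$ such that, for large $K$, the amplitude is at least $2\gamma$ with probability at least $7/8$, where $\gamma=c/\sqrt K$. Condition on such phases. Among the times $1,\dots,6m$ there are then $m$ consecutive ones at which the average is at least $\gamma$.

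Let $s=1$, and apply Lemma 4 at these times. We always have $V\le1/\kappa$, and $V\ge1/(K(1+\kappa))$ unless all agents play 1. By Markov's inequality, the probability that unanimity has not been reached by time $6m$ is at most
$$K(1+1/\kappa)e^{-\gamma m/16}\le K^2e^{-\gamma m/16}.$$
For $m=\lceil48\gamma^{-1}\log K\rceil$ this is at most $1/K$. Unanimity on $s$ is permanent, and the case $s=0$ is symmetric. Since $1/8+1/K\le1/4$, we obtain $\tau\le6m$. ∎

### D. Almost Sure Herding

Proposition 1(a) gives convergence of the actions in probability. The last proposition shows that this mode of convergence cannot be strengthened to almost sure convergence, whichever monotone rule is used.

**Proposition 4.** *Consider an infinite, connected, locally finite, vertex-transitive graph. There is no monotone rule such that, for both values of $s$ and the past $1-s$, almost surely every agent plays $s$ from some time on.*

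*Proof.* Suppose that there is such a rule. We first show that the stubborn agent is only needed for a finite time.

Let $s=1$, and let $\mathbf 1_n$ be the sequence of $n$ ones followed by zeros. At time $n$, an ordinary agent's observation history is at most $\mathbf 1_n$. Since the agent eventually plays 1, monotonicity gives $F(\mathbf 1_n,\phi^n\omega)=1$ for all large $n$, almost surely. As $\phi$ preserves the measure, almost surely we also have, for every $l\ge0$,
$$F(\mathbf 1_{n-l},\phi^n\omega)=1\quad\text{for all large }n.$$
The stubborn agent has finitely many neighbors, so its observations equal 1 from some time on. Hence the action that the rule would prescribe to it is eventually 1. The same argument applies to $s=0$.

Choose $m\ge1$ such that, for each $s$, with probability at least $2/3$ the rule prescribes $s$ to the stubborn agent at all times $n\ge m$. On this event, letting that agent follow the rule from time $m$ on changes nothing. By transitivity, $m$ does not depend on the agent's position.

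Take agents $o$ and $o'$ at distance at least $m$, and run two processes with the same $\omega_i$. In the process $A'$, the past is 0 and $o$ is forced to play 1 at the times $0\le n<m$. In the process $A''$, the past is 1 and $o'$ is forced to play 0 at these times. All other actions follow the rule. With probability at least $1/3$, every agent eventually plays 1 in $A'$ and eventually plays 0 in $A''$.

By unanimity, a deviation from the past travels at most one link per step. Before time $m$, agent $o'$ therefore plays 0 in $A'$, and agent $o$ plays 1 in $A''$. So the two processes agree wherever either of them is forced. Their pasts are ordered, and induction gives $A_i'[n]\le A_i''[n]$ for all $i$ and $n$. This is a contradiction. ∎

## Appendix: Proofs of Lemmas

*Proof of Lemma 1.* The function $B_j(\cdot,c_j)$ vanishes identically unless $c_j\in S_j$, an event of probability at most $\delta_j^{16}$. On that event its Lipschitz constant is at most $\delta_j^{-4}$. Moreover $\mathbb EG(x,\omega)=\mathbb E\langle x+\sum_jB_j(x,c_j)\rangle$. Both functions in (i) thus have Lipschitz constant at most $1+\sum_j\delta_j^{12}\le2$.

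With probability at least $1/2$, all the functions $B_j(\cdot,c_j)$ vanish. On this event, the shift by $\pm\delta$ in (ii) changes the quantity inside the expectation by exactly $\pm\delta$. Off this event the change has the same sign or is zero. This proves (ii).

For (iii), let $\ell\in[1,W_k]$ run through one residue class modulo $p_k$. By the Chinese remainder theorem, the coordinates $c_j-\ell$ for $j<k$ and $d_j-\ell$ for $j\le k$ take every combination of values exactly once. The latter coordinates place $\theta$ in one of $Q=q_1\cdots q_k$ equal subintervals of $[0,1]$. The scales beyond $k$ change the right side of the inequality in (3) by at most $2\delta^6$. The average of $z_\ell$ over the class is therefore within $1/Q+2\delta^6\le\delta^3$ of
$$g_k\big(x,B_k(x,c_k-\ell)\big).$$

The statistic $\bar z_k(y,h)$ is an average over $N_k^3$ such classes. If $h=c_k$, then $B_k(x,c_k-\ell)=\beta_{k,y}(x)$ on all of them. If $h\ne c_k$, then $c_k-\ell$ ranges over a non-zero translate of $S_{k,y}$. By (2), $B_k(x,c_k-\ell)=0$ on all but at most one class. That class adds an error of at most $\delta^3$. ∎

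*Proof of Lemma 2.* (i) We may assume that $b>3\delta^5$. Put $a=\max(0,b-\delta^3)$. Choose a label $y$ of scale $k$ with $b-2\delta^5<y\le b-\delta^5$, and let $h$ be the coordinate $c_k$ of agent $j$'s clock at time $n$.

On the window, the observations of $i$ dominate those obtained when $j$ has constant level $b$ and the other neighbors have constant level $a$. We have $\beta_{k,y}(b)=\delta$. We also have $\beta_{k,y}\ge0$, so Lemma 1(iii) bounds the average of every other neighbor from below by $g_k(a,0)-2\delta^3$, whether or not its clock coordinate equals $h$. By Lemma 1,
$$\bar z_k(y,h)\ge g_k(a,0)+\frac{t_{ij}\delta}2-2\delta^3\ge g_k(y,0)+\frac{\delta^2}2-4\delta^3.$$
Since $\delta\le1/32$, this exceeds the acceptance threshold by more than $\delta^3$. Hence $U_k\ge y-\delta^5\ge b-3\delta^5$.

Next let $m<k$ be even, and let $y\le a$ be a label of scale $m$. The observations dominate those obtained when all neighbors have constant level $y$. Since $\beta_{m,y}(y)=0$, Lemma 1(iii) gives
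$$\bar z_m(y,h)\ge g_m(y,0)-2\delta_m^3\quad\text{for every }h.$$
Thus $y$ is not accepted, with a margin of more than $\delta_m^3$. As $\delta_m^5\ge\delta^3$, it follows that
$$U_m\ge\min(1,a+\delta_m^5)\ge b.$$
The term with index $k$ in (4) is therefore at least $b-3\delta^5$.

(ii) We may assume that $b<1-3\delta^5$. Put $a=\min(1,b+\delta^3)$, and choose a label $y$ with $b+\delta^5\le y<b+2\delta^5$. Now $\beta_{k,y}(b)=-\delta$ and $\beta_{k,y}\le0$. With $h$ as before, the reversed comparison gives
$$\bar z_k(y,h)\le g_k(y,0)-\delta^2/2+4\delta^3,$$
so $U_k\le b+3\delta^5$.

For odd $m<k$, every label $y\ge a$ satisfies $\bar z_m(y,h)\le g_m(y,0)+2\delta_m^3$ for all $h$, and is not accepted. Hence $U_m\le\max(0,a-\delta_m^5)\le b$. The margins are the same as in (i). In (4), a term with odd index $m<k$ is at most $U_m$, and a term with odd index greater than $k$ is at most $U_k$. This proves the claim. ∎

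*Proof of Lemma 3.* Fix $t\in\mathcal T$, and let $\Gamma_t$ be the supremum over $u$. It is measurable, since it suffices to consider rational $u$ and the jump points of the $f_l$. Replace $\mathbb Ef_l$ by an independent copy of $f_l$, using Jensen's inequality. Then insert independent fair signs $\epsilon_l$ and separate the two copies by convexity. For $\lambda>0$ this gives
$$\mathbb Ee^{\lambda\Gamma_t}\le\mathbb E\exp\Big(2\lambda\sup_u\Big|\sum_l\epsilon_lt_lf_l(u)\Big|\Big).$$

Given the $f_l$, the sets $\{l:f_l(u)=1\}$ increase with $u$. The sums on the right are therefore partial sums $\Sigma_j$ of $\Sigma=\sum_l\epsilon_lt_l$ in some fixed order. Lévy's inequality for independent symmetric summands [16, Ch. 2] states that $\mathbb P(\max_j|\Sigma_j|>x)\le2\mathbb P(|\Sigma|>x)$. Hence
$$\mathbb Ee^{\lambda\Gamma_t}\le2\,\mathbb Ee^{2\lambda|\Sigma|}\le4e^{2\lambda^2\sigma^2}.$$
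Summing over $\mathcal T$ and using Jensen's inequality again,
$$\mathbb E\max_t\Gamma_t\le\frac{\log4M}\lambda+2\lambda\sigma^2.$$
Minimizing over $\lambda$ completes the proof. ∎

*Proof of Lemma 4.* Put $v=u+\kappa$ and $\mu=(1-u)(1/K+\gamma u)$. Then $\mathbb Eu'\ge u+\mu$ and $\mu\le v$. The variance of $A_i$ is
$$u(1-u)\big(1+\xi_i(1-u)\big)(1-\xi_iu)\le2u(1-u),$$
so $\operatorname{Var}u'\le2u(1-u)/K$.

Let $Y=u'+\kappa\ge\kappa$ and $\bar Y=\mathbb EY\ge v+\mu$. Taking expectations in the identity
$$\frac1Y=\frac1{\bar Y}-\frac{Y-\bar Y}{\bar Y^2}+\frac{(Y-\bar Y)^2}{\bar Y^2Y}$$
gives
$$\mathbb E\frac1Y\le\frac1{v+\mu}+\frac{\operatorname{Var}u'}{v^2\kappa}\le\frac1v-\frac{\mu}{2v^2}+\frac{\gamma u(1-u)}{4v^2}=\frac1v-\frac{1-u}{v^2}\Big(\frac1{2K}+\frac{\gamma u}4\Big).$$
Since $1/(2K)=\gamma\kappa/16$, the last bracket is at least $\gamma v/16$. Thus $\mathbb E(1/Y)\le1/v-\gamma V(u)/16$. The lemma follows because $V(u)=(1+\kappa)/(u+\kappa)-1$. ∎

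## References

[1] M. H. DeGroot, "Reaching a consensus," *J. Amer. Statist. Assoc.*, vol. 69, no. 345, pp. 118–121, 1974.

[2] A. Leshem and A. Scaglione, "The impact of random actions on opinion dynamics," *IEEE Trans. Signal Inf. Process. Netw.*, vol. 4, no. 3, pp. 576–584, 2018.

[3] O. Abrahamsson, D. Danev, and E. G. Larsson, "Opinion dynamics with random actions and a stubborn agent," arXiv:1912.04183, 2019.

[4] O. Abrahamsson, D. Danev, and E. G. Larsson, "Strong convergence of a random actions model in opinion dynamics," arXiv:2401.16574, 2024.

[5] M. Mobilia, "Does a single zealot affect an infinite group of voters?" *Phys. Rev. Lett.*, vol. 91, no. 2, 028701, 2003.

[6] L. Boczkowski, A. Korman, and E. Natale, "Minimizing message size in stochastic communication patterns: Fast self-stabilizing protocols with 3 bits," in *Proc. SODA*, 2017, arXiv:1602.04419.

[7] A. Korman and R. Vacus, "Early adapting to trends: Self-stabilizing information spread using passive communication," in *Proc. PODC*, 2022, arXiv:2203.11522.

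[8] L. Becchetti *et al.*, "The minority dynamics and the power of synchronicity," in *Proc. SODA*, 2024, arXiv:2310.13558.

[9] L. Becchetti *et al.*, "On the role of memory in robust opinion dynamics," in *Proc. IJCAI*, 2023.

[10] N. D'Archivio and R. Vacus, "On the limits of information spread by memory-less agents," arXiv:2402.11553, 2024.

[11] Y. Peres, O. Schramm, S. Sheffield, and D. B. Wilson, "Tug-of-war and the infinity Laplacian," *J. Amer. Math. Soc.*, vol. 22, no. 1, pp. 167–210, 2009.

[12] G. Amir, F. Nazarov, and Y. Peres, "Convergence rate of $\ell^p$-energy minimization on graphs: Sharp polynomial bounds and a phase transition at $p=3$," arXiv:2508.19411, 2025.

[13] D. Alistarh, B. Dudek, A. Kosowski, D. Soloveichik, and P. Uznański, "Robust detection in leak-prone population protocols," in *Proc. DNA Computing and Molecular Programming*, 2017.

[14] F. R. K. Chung, J. A. Salehi, and V. K. Wei, "Optical orthogonal codes: Design, analysis and applications," *IEEE Trans. Inf. Theory*, vol. 35, no. 3, pp. 595–604, 1989.

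[15] N. Masuda, N. Gibert, and S. Redner, "Heterogeneous voter models," arXiv:1003.0768, 2010.

[16] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Berlin: Springer, 1991.
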